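\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{\textbf{A Spectral Curve and a Uniqueness Threshold for the Nodes of Vandermonde-like Matrices}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast algorithms for polynomial Vandermonde-like matrices receive the nodes and the polynomial system as part of their input. We ask whether the matrix determines its nodes, taken to be distinct nonzero complex numbers, when the polynomial system is unknown as well. First we prove that if an invertible matrix has displacement rank at most $\alpha$ for the nodes $x_i$ and at most $\beta$ for the nodes $y_i$, then all the points $(x_i,y_i)$ lie on an algebraic curve of bidegree $(\beta,\alpha)$ through $(\infty,\infty)$, however large the matrix is. Conversely, every irreducible curve of this kind occurs, provided that two specified coefficients of its equation are nonzero. Then we study the least size $n_0(\alpha)\ge3$ at which a generic matrix of displacement rank $\alpha$ determines its nodes up to an affine map. We show that $n_0(\alpha)\le 6\alpha+19$ for every $\alpha$, and that $2\alpha+2\sqrt\alpha<n_0(\alpha)<2\alpha+2\sqrt\alpha+5$ for $\alpha>256$.
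\end{abstract}

\section{Introduction}
A system of polynomials $Q=\{Q_0,\ldots,Q_{n-1}\}$ with $\deg Q_k=k$ and a vector of nodes $x=(x_1,\ldots,x_n)$ define the polynomial Vandermonde matrix
\[
V_Q(x)=\big[\,Q_{j-1}(x_i)\,\big]_{i,j=1}^n .
\]
Kailath and Olshevsky \cite{KO97} embedded these matrices in the class of polynomial Vandermonde-like matrices, which satisfy a displacement equation with a right-hand side of small rank $\alpha$. Perera, Bonik and Olshevsky \cite{PBO14} inverted such matrices in $\mathcal O(\alpha n^2)$ operations when $Q$ is quasiseparable, semiseparable or well-free. Their algorithm starts from a description of the matrix by its nodes, the recurrence coefficients of $Q$ and a pair of generators. One matrix may have many descriptions, and this raises the question of the present paper: \emph{do the nodes belong to the matrix, or only to its description?}

For displacement rank one the answer is known. Much of the work was done in coding theory, where the leading columns of a row-scaled Vandermonde matrix span a generalized Reed--Solomon code. Table \ref{tbl} lists the closest results. Displacement operators have also been fitted numerically \cite{TGDRR18}. For higher displacement rank we know of no earlier description of how two sets of nodes of one matrix are related, or of the size from which the nodes are unique.

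\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
Object & Result & Reference\\
\hline
Generalized Reed--Solomon code & nodes unique up to a M\"obius map & \cite{D87}\\
Generalized Reed--Solomon code & recovery of the nodes & \cite{SS92}\\
Cauchy matrix & recovery of the nodes & \cite{LL16}\\
Reed--Solomon code with one twist & recovery of the hidden structure & \cite{CPTZ24}\\
Alternant or Goppa code & detection of the hidden structure & \cite{R25}\\
\hline
\end{tabular}
\caption{Earlier work on hidden nodes, each result in its own range of parameters.}\label{tbl}
\end{table}

\subsection{Displacement equations and node vectors}
All matrices are complex, and $\alpha,\beta$ are positive integers. A \emph{node vector} is a vector $x\in\C^n$ with distinct nonzero entries. We write $D_{1/x}=\diag(1/x_1,\ldots,1/x_n)$. Every system $Q$ satisfies recurrences
\[
Q_k(x)=\tau_k\,x\,Q_{k-1}(x)-\sum_{j<k}a_{jk}Q_j(x),\qquad \tau_k\ne0 .
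\]
Let $M_Q$ be the unit upper triangular matrix with the $a_{jk}$ above its diagonal, let $N_Q$ have $\tau_1,\ldots,\tau_{n-1}$ on its superdiagonal and zeros elsewhere, and put $W_Q=N_QM_Q^{-1}$. The displacement equation of \cite{KO97,PBO14} is
\begin{equation}\label{disp}
D_{1/x}\,R-R\,W_Q=G\,B,\qquad G\in\C^{n\times\alpha},\quad B\in\C^{\alpha\times n}.
\end{equation}
It has exactly one solution $R$. If $g_i$ is the $i$-th row of $G$, then the $i$-th row of $R$ is
\begin{equation}\label{row}
g_i\,B\,(x_i^{-1}I-W_Q)^{-1}.
\end{equation}

\begin{definition}
The displacement rank of $R\in\C^{n\times n}$ for the node vector $x$ is
\[
\delta(R,x)=\min_Q\ \rank\,(D_{1/x}R-RW_Q),
\]
the minimum being taken over all polynomial systems. Two node vectors $x,y$ are equivalent if $y_i=\lambda x_i+\mu$ for all $i$, with constants $\lambda\neq0$ and $\mu$.
\end{definition}

\noindent Call a matrix \emph{admissible} if it is strictly upper triangular and has no zero on its superdiagonal. The following elementary lemma shows, in particular, that nodes can be unique only up to equivalence.

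\begin{lemma}\label{basic}
\begin{enumerate}
\item[(a)] The matrices $W_Q$ are exactly the admissible matrices.
\item[(b)] Any two admissible matrices are conjugate by an upper triangular matrix, and $\delta(RT,x)=\delta(R,x)$ for every invertible upper triangular $T$.
\item[(c)] If $x$ and $y$ are equivalent, then $\delta(R,x)=\delta(R,y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Clearly $W_Q$ is admissible. If $W$ is admissible with superdiagonal $(\tau_k)$, delete its first column and last row to get $\widetilde W$, and take $M_Q=1\oplus\widetilde W^{-1}\diag(\tau_k)$. Then $WM_Q=N_Q$.

(b) The upper triangular matrix $[W^{n-1}e_n,\ldots,We_n,e_n]$ conjugates $W$ to the upper shift. For the second claim replace $W$ by $T^{-1}WT$.

(c) The matrix $W'=W(\lambda I+\mu W)^{-1}$ is admissible, and
\[
D_{1/y}R-RW'=\lambda\,(\lambda I+\mu D_{1/x})^{-1}(D_{1/x}R-RW)(\lambda I+\mu W)^{-1}.\qedhere
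\]
\end{proof}

\subsection{Commuting operators and identifiability}
Several ideas used below come from other subjects. Burchnall and Chaundy \cite{BC23} proved that two commuting ordinary differential operators satisfy an algebraic equation. Liv\v sic proved a theorem of the same kind for commuting operators with imaginary parts of finite rank; see \cite{LKMV95}. Our first theorem belongs to this family. It concerns low rank perturbations of two triangular matrices, and these two matrices need not commute. The converse adapts Krichever's construction \cite{K77}. That this construction leads to rank conditions below the diagonal was observed by Bertola and Gekhtman \cite{BG07}.

Quadrics given by $2\times2$ minors, which appear in Section \ref{sec:any}, are a standard tool for codes with hidden nodes \cite{R25}. The comparison of tangent spaces in Section \ref{sec:thr} follows the approach to identifiability of tensors in \cite{CO12}. The resulting threshold is an analogue of the Ledermann bound in factor analysis \cite{BB97}.

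\subsection{Main results}
In Section \ref{sec:curve} we prove that if $R$ is invertible, $\delta(R,x)\le\alpha$ and $\delta(R,y)\le\beta$, then the pairs $(x_i,y_i)$ satisfy one polynomial equation of degree at most $\beta$ in $x_i$ and at most $\alpha$ in $y_i$, with no term $x_i^\beta y_i^\alpha$ (Theorem \ref{thm:curve}). No genericity and no condition on $n$ is needed. In Section \ref{sec:conv} we realize every irreducible equation of this form that contains both terms $x_i^{\beta-1}y_i^\alpha$ and $x_i^\beta y_i^{\alpha-1}$ (Corollary \ref{cor:conv}). We also obtain arbitrarily large matrices that attain their least displacement rank, two, at a continuum of inequivalent node vectors.

In Section \ref{sec:any} we turn to generic nodes and generators, and show that the nodes are unique up to equivalence when $n\ge6\alpha+19$ (Theorem \ref{thm:any}). In Section \ref{sec:thr} we show for $\alpha>256$ that generic uniqueness begins between $2\alpha+2\sqrt\alpha$ and $2\alpha+2\sqrt\alpha+5$ (Theorem \ref{thm:thr}).

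The curve theorem and the uniqueness statements hold for all polynomial systems, and so for the three classes of \cite{PBO14}. In the statements that produce a second node vector, the polynomial systems are not required to be quasiseparable.

\section{The curve of two node vectors}\label{sec:curve}
If $R$ is invertible, its rows are common left eigenvectors of $A=R^{-1}D_{1/x}R$ and $A'=R^{-1}D_{1/y}R$. Hence every maximal minor of $[\,sI-A\ \ \ tI-A'\,]$ vanishes at the points $(1/x_i,1/y_i)$. Such minors can have degree $n$. The next lemma finds a combination of them that is a monomial times a polynomial of small degree.

\begin{lemma}\label{lem:curve}
Let $A,A'\in\C^{n\times n}$, with $A$ invertible. Let $W,W'$ be strictly upper triangular, with $\rank(A-W)\le\alpha$ and $\rank(A'-W')\le\beta$. Then there is a nonzero $f\in\C[s,t]$ with
\[
\deg_sf\le\beta,\qquad \deg_tf\le\alpha,\qquad f(0,0)=0,
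\]
such that $f(u,v)=0$ whenever a nonzero row vector $r$ satisfies $rA=ur$ and $rA'=vr$.
\end{lemma}
\begin{proof}
Let $\mathcal I$ be the set of those $k$ for which $\ker(A-W)$ contains a vector $z_k$ with $k$-th entry $1$ and zeros below it. Then $|\mathcal I|=\dim\ker(A-W)\ge n-\alpha$. Also $1\notin\mathcal I$, because $We_1=0$ and $Ae_1\ne0$. Define $\mathcal J$ and $z'_k$ in the same way from $A'-W'$, so that $|\mathcal J|\ge n-\beta$. Put
\[
p_k=(sI-A)z_k=(sI-W)z_k\quad(k\in\mathcal I),\qquad
q_k=(tI-A')z'_k=(tI-W')z'_k\quad(k\in\mathcal J).
\]
The $k$-th entries of $p_k$ and $q_k$ are $s$ and $t$, respectively, and the entries below them vanish.

Let $\cS_k$ be the span over the field $\C(s,t)$ of all $p_l$ and $q_l$ with $l\le k$. Put $d_k=\dim\cS_k\le k$, and let $i_k$ and $j_k$ count the elements of $\mathcal I$ and $\mathcal J$ that are at most $k$. We construct nonzero multivectors $\omega_k\in\bigwedge^{d_k}\cS_k$, with polynomial coordinates in the standard basis, such that
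\begin{enumerate}
\item[(a)] $\deg_t\omega_k\le d_k-i_k$ and $\deg_s\omega_k\le d_k-j_k$;
\item[(b)] for some $m\ge0$, the multivector $s^m\omega_k$ is an exterior product of vectors $p_l$ and $q_l$;
\item[(c)] if $d_k=k\ge1$, then $\omega_k$ vanishes at $s=t=0$.
\end{enumerate}
Start with $\omega_0=1$. Step $k$ brings zero, one or two new vectors. A single new vector never lies in $\cS_{k-1}$, since its $k$-th entry is nonzero. So there are two cases.

\emph{Case 1: the new vectors, if any, are independent modulo $\cS_{k-1}$.} Let $\omega_k$ be the exterior product of $\omega_{k-1}$ with them. A factor $p_k$ raises $d_k$ and $i_k$ by one, raises the degree in $s$ by at most one, and does not raise the degree in $t$. The factor $q_k$ behaves symmetrically. This gives (a), and (b) is clear. Suppose that $d_k=k$. Since $\omega_{k-1}$ does not involve $e_k$, the only coordinate of $\omega_k$ is a polynomial combination of the $k$-th entries of the new vectors. These entries are $s$ or $t$, which gives (c).

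\emph{Case 2: both $p_k$ and $q_k$ are present, and they are dependent modulo $\cS_{k-1}$.} Comparing $k$-th entries shows that $tp_k-sq_k\in\cS_{k-1}$. Therefore $t\,\omega_{k-1}\wedge p_k=s\,\omega_{k-1}\wedge q_k$. Since $s$ and $t$ are coprime,
\begin{equation}\label{key}
\omega_k:=\frac{\omega_{k-1}\wedge p_k}{s}=\frac{\omega_{k-1}\wedge q_k}{t}
\end{equation}
has polynomial coordinates. The first expression shows that the degree in $t$ has not grown, and the second shows the same for the degree in $s$. Each of $d_k,i_k,j_k$ has grown by one, so (a) holds. The first expression also gives (b). Finally, $k\ge2$ because $1\notin\mathcal I$. If $d_k=k$, then $d_{k-1}=k-1$ and $\omega_k=\omega_{k-1}\wedge e_k$, so (c) is inherited from $\omega_{k-1}$.

Now put $c=n-d_n$. The matrix $sI-A$ is invertible over $\C(s,t)$, so some $c$ of its columns $y_1,\ldots,y_c$ span a complement of $\cS_n$. Then
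\[
\omega_n\wedge y_1\wedge\cdots\wedge y_c=h(s,t)\;e_1\wedge\cdots\wedge e_n
\]
with a nonzero polynomial $h$. By (a),
\[
\deg_sh\le d_n-j_n+c\le\beta,\qquad \deg_th\le d_n-i_n\le\alpha-c .
\]
By (b), $s^mh$ is the determinant of a matrix all of whose columns have the form $(sI-A)z$ or $(tI-A')z$ with constant $z$. At $(s,t)=(u,v)$ the row $r$ annihilates this matrix. Since $A$ is invertible, $u\neq0$, and hence $h(u,v)=0$. If $c=0$, take $f=h$, which vanishes at the origin by (c). If $c\ge1$, take $f=t\,h$.
\end{proof}

\noindent In terms of the nodes the lemma reads as follows.

\begin{theorem}\label{thm:curve}
Let $R\in\C^{n\times n}$ be invertible, and let $x,y$ be node vectors with $\delta(R,x)\le\alpha$ and $\delta(R,y)\le\beta$. Then there is a nonzero polynomial
\begin{equation}\label{F}
F(X,Y)=\sum_{p=0}^{\beta}\sum_{q=0}^{\alpha}F_{pq}X^pY^q,\qquad F_{\beta\alpha}=0,
\end{equation}
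such that $F(x_i,y_i)=0$ for $i=1,\ldots,n$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:curve} to $A=R^{-1}D_{1/x}R$ and $A'=R^{-1}D_{1/y}R$. The $i$-th row of $R$ is a common left eigenvector with eigenvalues $1/x_i$ and $1/y_i$. Take $F(X,Y)=X^\beta Y^\alpha f(1/X,1/Y)$.
\end{proof}

\begin{remark}
The condition $F_{\beta\alpha}=0$ says that the curve of bidegree $(\beta,\alpha)$ in $\mathbb P^1\times\mathbb P^1$ defined by $F$ passes through $(\infty,\infty)$. For $\alpha=\beta=1$ the polynomial $F$ is affine, and we recover the known uniqueness of the nodes in displacement rank one. Invertibility cannot simply be dropped, since a matrix of rank at most $\alpha/2$ has $\delta(R,x)\le\alpha$ for every $x$.
\end{remark}

\section{Vandermonde-like matrices attached to a curve}\label{sec:conv}
In this section we show that the curves of Theorem \ref{thm:curve} do occur. We use two classical facts about a compact Riemann surface of genus $g$ \cite[Chapter 2]{GH78}. The line bundles of degree $g-1$ that have a nonzero section form a proper closed subset of the irreducible variety of all line bundles of that degree. If $\cL$ has degree $g-1$ and $H^0(\cL)=0$, then by the Riemann--Roch theorem
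\begin{equation}\label{RR}
\dim H^0(\cL(E))=\deg E\qquad\text{for every effective divisor }E .
\end{equation}

\begin{theorem}\label{thm:conv}
Let $P_0,P_1,\ldots,P_n$ be distinct points of a compact Riemann surface. There is an invertible $R\in\C^{n\times n}$ with the following property. If $\xi$ is any meromorphic function of degree $d$ with a simple pole at $P_0$, and the values $x_i=\xi(P_i)$, $1\le i\le n$, form a node vector, then $\delta(R,x)\le d$.
\end{theorem}
\begin{proof}
Choose $\cL$ of degree $g-1$ such that neither $\cL$ nor $\cL(nP_0-P_1-\cdots-P_n)$ has a nonzero section. By (\ref{RR}), for each $k\ge1$ there is a meromorphic section $\psi_k$ of $\cL$ whose only pole is at $P_0$ and has order exactly $k$. Identify the fibers of $\cL$ at $P_1,\ldots,P_n$ with $\C$ and put
\[
R=[\,\psi_k(P_i)\,]_{i,k=1}^n .
\]
A combination of $\psi_1,\ldots,\psi_n$ that vanishes at $P_1,\ldots,P_n$ is a section of $\cL(nP_0-P_1-\cdots-P_n)$. Hence $R$ is invertible.

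Let $E$ be the divisor of zeros of $\xi$. It has degree $d$ and avoids $P_0,\ldots,P_n$. We have
\[
\psi_k/\xi\in H^0\big(\cL((k-1)P_0+E)\big)=H^0\big(\cL((k-1)P_0)\big)\oplus H^0\big(\cL(E)\big).
\]
Indeed, the two summands intersect in $H^0(\cL)=0$, and their dimensions add up correctly by (\ref{RR}). Thus
\[
\psi_k/\xi=\sum_{j<k}w_{jk}\psi_j+\eta_k,\qquad \eta_k\in H^0(\cL(E)).
\]
For $k\ge2$ the left side has a pole of order exactly $k-1$ at $P_0$, so $w_{k-1,k}\ne0$. Hence $W=[w_{jk}]$ is admissible, and $D_{1/x}R-RW=[\eta_k(P_i)]$ has rank at most $d$.
\end{proof}

\noindent The next statement is a converse of Theorem \ref{thm:curve}. It also shows that the degrees in (\ref{F}) cannot be lowered.

\begin{corollary}\label{cor:conv}
Let $F$ be an irreducible polynomial of the form (\ref{F}) with $F_{\beta-1,\alpha}\ne0$ and $F_{\beta,\alpha-1}\ne0$. Let $x,y\in\C^n$ be node vectors with $F(x_i,y_i)=0$ for all $i$. Then there is an invertible $R$ with $\delta(R,x)\le\alpha$ and $\delta(R,y)\le\beta$. If $n>2\alpha\beta$, both inequalities are equalities.
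\end{corollary}
\begin{proof}
Take the normalization of the closure of the curve $F=0$ in $\mathbb P^1\times\mathbb P^1$. On it the functions $X$ and $Y$ have degrees $\alpha$ and $\beta$. The polynomial $s^\beta t^\alpha F(1/s,1/t)$ vanishes at the origin, and both of its partial derivatives there are nonzero. Hence $X$ and $Y$ both have a simple pole at the point $P_0$ over $(\infty,\infty)$. Choose $P_i$ over $(x_i,y_i)$ and apply Theorem \ref{thm:conv}.

Theorem \ref{thm:curve} now gives a nonzero polynomial of bidegree at most $(\delta(R,y),\delta(R,x))$ that vanishes at the $n$ points. If $n>2\alpha\beta$, it is divisible by $F$, by B\'ezout's theorem on $\mathbb P^1\times\mathbb P^1$. This forces the two equalities.
\end{proof}

\begin{example}\label{ex:ell}
{\bf (A continuum of node vectors)} Take a complex torus, $P_0=0$ and $n\ge7$, and let $\zeta$ be the Weierstrass zeta function. For $c\ne0$ the function
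\[
\xi_c(z)=\zeta(z)-\zeta(z-c)+\mathrm{const}
\]
has degree two and simple poles at $0$ and $c$. If $c$ is none of the points $P_i+P_j$, its values at $P_1,\ldots,P_n$ are distinct, and they are nonzero for a suitable constant. So the single matrix $R$ of Theorem \ref{thm:conv} has displacement rank at most two for all these node vectors. They are pairwise inequivalent, because for $c\neq c'$ the function $\xi_c-\lambda\xi_{c'}-\mu$ is nonconstant and has at most three zeros.

No node vector gives this matrix displacement rank one. Otherwise, by (\ref{row}), the first three entries of the $i$-th row would be proportional to the values at $x_i$ of three fixed polynomials of degree at most two. The $n$ resulting points of $\mathbb P^2$ would lie on a conic. But $(\psi_1:\psi_2:\psi_3)$ embeds the torus as a smooth cubic, which meets a conic in at most six points.
\end{example}

\section{Generic matrices of any displacement rank}\label{sec:any}
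By Example \ref{ex:ell}, no lower bound on $n$ makes the nodes of every invertible matrix unique. We therefore pass to generic matrices. A property holds \emph{generically} if it holds outside a proper algebraic subset of the space of parameters.

\begin{definition}
Let $n\ge3$ and fix $Q$. Generic uniqueness holds for $(n,\alpha)$ if, for generic $(x,G,B)$ and $R$ given by (\ref{disp}), every node vector $y$ with $\delta(R,y)\le\alpha$ is equivalent to $x$. The least such $n$ is denoted by $n_0(\alpha)$.
\end{definition}

\noindent By Lemma \ref{basic}(b), this notion does not depend on $Q$.

\begin{lemma}\label{mono}
If generic uniqueness holds for $(k,\alpha)$, then it holds for $(n,\alpha)$ for all $n\ge k$.
\end{lemma}
\begin{proof}
Take any $k$ rows of the first $k$ columns of $R$. This submatrix satisfies (\ref{disp}) with the corresponding nodes, the corresponding rows of $G$, the first $k$ columns of $B$ and the leading $k\times k$ block of $W_Q$. The same is true for a second description of $R$, with nodes $y$. So generically $x$ and $y$ are equivalent on every set of $k$ indices. The sets containing $1$ and $2$ all give the same affine map.
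\end{proof}

\noindent The next lemma reads the nodes from three quadratic forms. The symbol $\times$ denotes the cross product in $\C^3$.

\begin{lemma}\label{cross}
Let $W\in\C^{k\times k}$ be admissible, let $Z\in\C^{k\times3}$ have rank three, and for a row vector $r$ put
\[
\Phi(r)=(rZ)\times(rWZ).
\]
\begin{enumerate}
\item[(a)] The three components of $\Phi$ are linearly independent quadratic forms.
\item[(b)] Let $x$ be a node vector, and let the rows $r_1,\ldots,r_n$ satisfy $r_iWZ=x_i^{-1}r_iZ$. Put $r_0=e_k^T$, $h_{ij}=\Phi(r_i+r_j)$ and $\Delta_j=\det(r_0Z,r_1Z,r_jZ)$. For $j\ge3$ the denominator on the right of
\begin{equation}\label{ratio}
\frac{x_j-x_1}{x_2-x_1}=\frac{\det(h_{01},h_{02},h_{1j})}{\det(h_{01},h_{0j},h_{12})}
\end{equation}
is nonzero if and only if $\Delta_2\Delta_j\ne0$, and in that case (\ref{ratio}) holds.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Every element of $\bigwedge^2\C^3$ is decomposable. So a linear dependence would give independent vectors $z_1,z_2$ with $(rz_1)(rWz_2)=(rz_2)(rWz_1)$ for all $r$. By unique factorization $z_1$ and $z_2$ would both be eigenvectors of $W$. This is impossible, as $W$ is similar to a single Jordan block.

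(b) Put $p_i=r_iZ$, $u_i=1/x_i$ and $u_0=0$. Since $r_0W=0$, we have $r_iWZ=u_ip_i$ for all $i\ge0$. Therefore $h_{ij}=(u_j-u_i)\,p_i\times p_j$. The identity $(a\times b)\times(a\times c)=\det(a,b,c)\,a$ gives
\[
\det(h_{01},h_{02},h_{1j})=u_1u_2(u_j-u_1)\Delta_2\Delta_j,\qquad
\det(h_{01},h_{0j},h_{12})=u_1u_j(u_2-u_1)\Delta_2\Delta_j ,
\]
and both claims follow.
\end{proof}

\begin{theorem}\label{thm:any}
For every $\alpha\ge1$, generic uniqueness holds for all $n\ge6\alpha+19$.
\end{theorem}
\begin{proof}
We may assume that $W_Q$ is the upper shift. Put $k=\alpha+3$. Let $W$ be the $k\times k$ upper shift, let $B_k$ consist of the first $k$ columns of $B$, and define
\[
r(\xi,g)=g\,B_k(\xi^{-1}I-W)^{-1},\qquad \xi\ne0,\quad g\in\C^{1\times\alpha}.
\]
By (\ref{row}), the first $k$ entries of the $i$-th row of $R$ form the row $r_i=r(x_i,g_i)$. For generic $B$ the kernel of $B_k$ has dimension three. Let the columns of $Z$ be a basis of it. Then $r(\xi,g)WZ=\xi^{-1}r(\xi,g)Z$. So Lemma \ref{cross} applies, and $\Phi$ vanishes at every $r(\xi,g)$. We check three generic properties.

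\emph{(i) The components of $\Phi$ span the quadratic forms that vanish at all $r(\xi,g)$.} The dimension of this space of forms is upper semicontinuous in $B$. By Lemma \ref{cross}(a) it is enough to find one $B$ for which the dimension is three. Let $B_k$ have the rows $e_1^T,e_5^T,\ldots,e_k^T$. Then the first four entries of $r(\xi,g)$ run over the multiples of $(1,\xi,\xi^2,\xi^3)$, and the other entries are arbitrary. The forms in question are the quadrics through a twisted cubic, and they form a space of dimension three.

\emph{(ii) $\Delta_j\ne0$ for all $j\ge2$.} This says that $r_0,r_1,r_j$ and the rows of $B_k$ are linearly independent. It holds when $B_k$ has the rows $e_1^T,e_4^T,\ldots,e_{k-1}^T$ and $g_1=g_j=e_1^T$, since the determinant is then $\pm x_1^2x_j^2(x_j-x_1)$.

\emph{(iii) If a map $r\mapsto(rZ')\times(rZ'')$ with $Z',Z''\in\C^{k\times3}$ vanishes at $r_1,\ldots,r_n$, then it vanishes at all $r(\xi,g)$.} Fix $B$. If such a map does not vanish at all $r(\xi,g)$, its zeros $(\xi,g)$ form a set of dimension at most $\alpha$. The maps depend on $6k$ parameters. Hence the pairs $(x,G)$ for which (iii) fails form a constructible set of dimension at most $6k+n\alpha$. This is less than $n(\alpha+1)$, because $n>6k$.

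Now let $D_{1/y}R-RW_{Q'}=G'B'$ be a second description, with $B'\in\C^{\alpha\times n}$. Let $W'$ be the leading $k\times k$ block of $W_{Q'}$, and let $Z'$ consist of three independent vectors in $\ker B'_k$. Then $r_iW'Z'=y_i^{-1}r_iZ'$. So the map $\Phi'$ built from $W'$ and $Z'$ vanishes at $r_1,\ldots,r_n$. By (iii) and (i), $\Phi'=\Phi M$ for a constant $3\times3$ matrix $M$, and $M$ is invertible by Lemma \ref{cross}(a). Passing from $\Phi$ to $\Phi'$ multiplies both determinants in (\ref{ratio}) by $\det M$, and the denominator is nonzero by (ii). Hence $(y_j-y_1)/(y_2-y_1)=(x_j-x_1)/(x_2-x_1)$ for all $j$.
\end{proof}

\section{The threshold for generic uniqueness}\label{sec:thr}
The proof of Theorem \ref{thm:any} uses only $\alpha+3$ columns. To locate the threshold we need the whole matrix. The plan is to show that the tangent space at $R$ to the set of all Vandermonde-like matrices already determines the nodes.

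\subsection{The tangent space}
Write $n=2\alpha+m$ with $1\le m\le\alpha$, and split the indices into consecutive blocks of sizes $\alpha,m,\alpha$. Let $\Omega$ be the set of all $(D,W,G,B)$, where $D=\diag(u_1,\ldots,u_n)$ has distinct nonzero diagonal entries, $W$ is any strictly upper triangular matrix, and $G,B$ are as in (\ref{disp}). It is a Zariski open subset of a vector space. Let $\rho$ map each point of $\Omega$ to the solution $R$ of $DR-RW=GB$. When $R$ is invertible, put
\[
U=R^{-1}G,\qquad A=R^{-1}DR=W+UB .
\]
Let $U_1,U_2,U_3$ be the block rows of $U$, and let $B_1,B_2,B_3$ be the block columns of $B$. Let $\Omega^\circ$ be the open set on which $R$ and the block $A_{31}=U_3B_1$ are invertible. On $\Omega^\circ$ define
\[
Z=\begin{bmatrix}-B_1^{-1}B_2\\ I_m\\ 0\end{bmatrix},\qquad
Y=\begin{bmatrix}0& I_m& -U_2U_3^{-1}\end{bmatrix},\qquad
K=RZ,\qquad L=YR^{-1}.
\]
Let $k_i$ be the $i$-th row of $K$. Let $\cT$ be the space of upper triangular $m\times m$ matrices $T$ for which $KTL$ has zero diagonal.

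\begin{lemma}\label{conormal}
At a point of $\Omega^\circ$, the functional $\dot R\mapsto\operatorname{tr}(R^{-1}H\dot R)$ vanishes on the image of the differential of $\rho$ if and only if
\[
H=KTL\,D-D\,KTL\qquad\text{for some }T\in\cT .
\]
The $i$-th row of this matrix $H$ is $k_iTL(D-u_iI)$.
\end{lemma}
\begin{proof}
Differentiating the displacement equation gives
\[
D\dot R-\dot RW=-\dot DR+R\dot W+\dot GB+G\dot B .
\]
The operator on the left is invertible. So every linear functional of $\dot R$ has the form $\operatorname{tr}\big(\Xi R^{-1}(D\dot R-\dot RW)\big)$ for some matrix $\Xi$. Vary $\dot D,\dot W,\dot G,\dot B$ in turn. The functional vanishes on the image if and only if $R\,\Xi R^{-1}$ has zero diagonal, $\Xi$ is upper triangular, $B\,\Xi=0$ and $\Xi\,U=0$.

The last three conditions give $\Xi_{11}=0$ and $\Xi_{33}=0$, and they determine the other blocks from $T=\Xi_{22}$. They are equivalent to $\Xi=ZTY$ with $T$ upper triangular. Then $R\,\Xi R^{-1}=KTL$, so the first condition says that $T\in\cT$. Finally $W\Xi=A\,\Xi$, because $B\,\Xi=0$. Hence
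\[
\Xi R^{-1}D-W\Xi R^{-1}=R^{-1}(KTL\,D-D\,KTL).\qedhere
\]
\end{proof}

\noindent We need to know that the spaces $k_i\cT\subset\C^{1\times m}$ are large. The following lemma lets us test this on explicit matrices $K$ and $L$.

\begin{lemma}\label{realize}
Let $D_*$ be diagonal with distinct nonzero diagonal entries, and let $K_*\in\C^{n\times m}$ and $L_*\in\C^{m\times n}$ satisfy
\begin{equation}\label{mom}
L_*\,[\,K_*\ \ D_*K_*\ \ D_*^2K_*\,]=[\,I_m\ \ 0\ \ 0\,].
\end{equation}
Then $(K_*,L_*)$ is a limit of pairs $(K,L)$ belonging to points of $\Omega^\circ$ at which the $2m$ rows of $L$ and $LD$ are linearly independent. In particular, $\Omega^\circ$ is not empty.
\end{lemma}
\begin{proof}
The column space of $D_*K_*$ has dimension $m\le\alpha$. It lies in $\ker L_*\cap\ker L_*D_*$, which has dimension at least $n-2m\ge\alpha$. Let the columns of $R_1$ be a basis of an $\alpha$-dimensional space between these two, and let the columns of $R_3$ complete them to a basis of $\ker L_*$. Then $R_*=[R_1\ K_*\ R_3]$ is invertible, and $L_*$ is the middle block row of its inverse. The blocks $(2,1)$, $(2,2)$ and $(3,2)$ of $R_*^{-1}D_*R_*$ vanish.

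Perturb the blocks $(3,1)$ and $(2,3)$ slightly, to obtain a matrix $A$ with $A_{31}$ invertible and $\rank A_{23}=m$. The eigenvalues are simple, so $A=R^{-1}DR$ with $(D,R)$ close to $(D_*,R_*)$. Put
\[
U=\begin{bmatrix}A_{11}\\0\\A_{31}\end{bmatrix},\qquad
B=\begin{bmatrix}I&0&A_{31}^{-1}A_{33}\end{bmatrix},\qquad W=A-UB,\qquad G=RU .
\]
Then $W$ is strictly upper triangular, and we have a point of $\Omega^\circ$. Since $B_2=0$ and $U_2=0$, its matrices $K$ and $L$ are the middle block column of $R$ and the middle block row of $R^{-1}$. Moreover $LR=[0\ \ I_m\ \ 0]$ and $LDR=[0\ \ 0\ \ A_{23}]$, which gives the independence.

For the last claim take $K_*=[u_j^{3(p-1)}]_{j,p}$, where the $u_j$ are the entries of $D_*$. Since $3m\le n$, the matrix $[K_*\ D_*K_*\ D_*^2K_*]$ has full column rank, so (\ref{mom}) can be solved for $L_*$.
\end{proof}

\begin{lemma}\label{large}
Let $2\sqrt\alpha+4\le m\le\alpha-2$. On a dense Zariski open set $\Omega'\subset\Omega^\circ$, the $2m$ rows of $L$ and $LD$ are linearly independent, and $\dim k_i\cT\ge m-9$ for all $i$.
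\end{lemma}
\begin{proof}
The first property is open, and it holds somewhere by Lemma \ref{realize}. For the second, fix $i$. Let $\mu(K,L)$ be the rank of the linear map
\[
T\longmapsto\big(k_iT,\ \text{the diagonal of }KTL\big)
\]
on all upper triangular matrices. Then $\dim k_i\cT\ge\mu(K,L)-n$. The rank $\mu$ is lower semicontinuous and $\Omega^\circ$ is irreducible. By Lemma \ref{realize} it suffices to find a solution of (\ref{mom}) with $\mu\ge n+m-9$.

Take any $D_*=\diag(u_j)$ as in that lemma. Put $z_j=u_j-u_i$ and $w_j=\prod_{l\ne j}(z_j-z_l)^{-1}$, so that $\sum_jw_jz_j^e=0$ for $0\le e\le n-2$. Put $d=n-3m-1=2\alpha-2m-1\ge3$. For integers $d_1,\ldots,d_m\in[0,d]$, to be chosen below, define
\[
(K_*)_{jp}=z_j^{3(p-1)},\qquad (L_0)_{qj}=w_jz_j^{d_q}\qquad(1\le p,q\le m),
\]
with $0^0=1$. The columns of $[K_*\ D_*K_*\ D_*^2K_*]$ form a basis of the value vectors of the polynomials of degree less than $3m$. So $L_0$ annihilates them, and (\ref{mom}) has a solution $L_1$. Every $L_1+\lambda L_0$ is then a solution. Scaling $L$ does not change $\mu$, so $\mu(K_*,L_1+\lambda L_0)\ge\mu(K_*,L_0)$ for large $\lambda$.

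The $i$-th row of $K_*$ is $e_1^T$, and so it extracts the first row of $T$. If that row is zero, the $j$-th diagonal entry of $K_*TL_0$ is
\[
w_j\sum_{2\le p\le q\le m}T_{pq}\,z_j^{\,d_q+3(p-1)} .
\]
All exponents here are less than $n$, so distinct exponents give independent vectors. Therefore $\mu(K_*,L_0)=m+|\mathcal E|$, where
\[
\mathcal E=\bigcup_{q=2}^m\{d_q+3,\ d_q+6,\ \ldots,\ d_q+3(q-1)\}.
\]
This is a union of progressions of difference $3$ and lengths $1,\ldots,m-1$. Each may start anywhere in $[3,d+3]$.

Start the three longest at $d+1$, $d+2$ and $d+3$. They cover $3m-6$ integers greater than $d$. Start each of the others, in turn, at the least integer of $[3,d]$ not yet covered, as long as there is one. The progressions placed in this way are disjoint. Suppose that some integer of $[3,d]$ remains uncovered at the end. Then at most two residue classes modulo $3$ have been completed, so at most two of these progressions run past $d$. The number of covered integers in $[3,d]$ is thus at least
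\[
\tfrac12(m-3)(m-4)-2m\ \ge\ 2\alpha-2m\ >\ d ,
\]
which is absurd. Hence $|\mathcal E|\ge(3m-6)+(d-2)=n-9$.
\end{proof}

\subsection{The threshold}
We use generic smoothness and the theorem on the dimension of fibers \cite[III.10.7 and Exercise II.3.22]{H77}, in the following form. Let $\rho:\Omega\to\mathcal V$ be a dominant morphism of irreducible complex varieties, with $\Omega$ smooth, and let $\Omega'\subset\Omega$ be dense and open. Then, for all $R$ in a dense open subset of $\mathcal V$, the differential of $\rho$ maps onto the tangent space $T_R\mathcal V$ at every point of $\rho^{-1}(R)$, and $\Omega'\cap\rho^{-1}(R)$ is dense in $\rho^{-1}(R)$.

\begin{theorem}\label{thm:thr}
Let $\alpha>256$. Generic uniqueness holds for $n\ge2\alpha+2\sqrt\alpha+4$, and it fails for $3\le n\le2\alpha+2\sqrt\alpha$. Consequently
\[
2\alpha+2\sqrt\alpha\ <\ n_0(\alpha)\ <\ 2\alpha+2\sqrt\alpha+5 .
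\]
\end{theorem}
\begin{proof}
\emph{Uniqueness.} By Lemma \ref{mono} we may take $m=\lceil2\sqrt\alpha\,\rceil+4$. Then $37\le m\le\alpha-2$. Let $\mathcal V$ be the Zariski closure of $\rho(\Omega)$, let $\Omega'$ be as in Lemma \ref{large}, and let $R$ lie in the dense open subset of $\mathcal V$ just described. We show that any two points of $\rho^{-1}(R)$ have equivalent node vectors $x$ and $y$. This proves uniqueness on a dense open subset of $\Omega$, hence for generic $(x,G,B)$ with some admissible $W$, and hence with every $W_Q$.

Equivalence means that $x$, $y$ and $(1,\ldots,1)$ are linearly dependent, which is a closed condition. So we may assume that both points lie in $\Omega'$. Mark the data of the second point with primes. The two differentials have the same image, so Lemma \ref{conormal} gives
\begin{equation}\label{rows}
k_i\cT L(D-u_iI)=k_i'\cT'L'(D'-u_i'I),\qquad i=1,\ldots,n .
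\end{equation}
Choose any four indices. Since $4\cdot9<m$, the four spaces $k_i\cT$ contain a common nonzero row $c$. By (\ref{rows}) there are rows $c_i'$ with
\[
v_i:=cLD-u_i\,cL=c_i'L'D'-u_i'\,c_i'L'
\]
for these four indices. The rows $cL$ and $cLD$ are independent. So the $v_i$ span four distinct lines in a plane, and the cross-ratio of these lines is that of the $u_i$.

Any three of the $v_i$ satisfy a relation $\sum\gamma_iv_i=0$ with all $\gamma_i\ne0$. The rows of $L'$ and $L'D'$ are independent, so $\sum\gamma_ic_i'=0$ and $\sum\gamma_iu_i'c_i'=0$. Eliminating one of the three $c'_i$ shows that the other two are proportional. Hence all four $c_i'$ are nonzero multiples of one row $c'$, and $v_i$ is proportional to $c'L'D'-u_i'\,c'L'$. The cross-ratio of the four lines is therefore also that of the $u_i'$.

As the four indices were arbitrary, a M\"obius map takes every $u_i$ to $u_i'$. So there are constants $a_0,\ldots,a_3$, not all zero, with $a_0+a_1u_i+a_2u_i'+a_3u_iu_i'=0$ for all $i$. Then $a_0I+a_1A+a_2A'+a_3AA'=0$, and hence
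\[
a_0I+a_1W+a_2W'+a_3WW'=(W-A)(a_1I+a_3A')+(a_2I+a_3W)(W'-A').
\]
The right side has rank at most $2\alpha<n$. The left side is triangular with constant diagonal $a_0$. Thus $a_0=0$. Dividing the scalar relation by $u_iu_i'$ gives $a_1y_i+a_2x_i+a_3=0$, as required.

\emph{Non-uniqueness.} By Lemma \ref{mono} we may take $m=\lfloor2\sqrt\alpha\rfloor$. Fix any point of $\Omega^\circ$ with $W$ admissible. Such points form a dense open subset of $\Omega$. For a diagonal matrix $D'$ near $D$, put $A'=R^{-1}D'R$ and
\[
W'=A'-\begin{bmatrix}A'_{11}-W_{11}\\A'_{21}\\A'_{31}\end{bmatrix}
(A'_{31})^{-1}
\begin{bmatrix}A'_{31}&A'_{32}&A'_{33}-W_{33}\end{bmatrix}.
\]
Then $\rank(D'R-RW')=\alpha$. At $D'=D$ we have $W'=W$, because $A-W$ has rank $\alpha$ and its $(3,1)$ block is invertible. The first block column and the last block row of $W'$ are always those of $W$. So, for $D'$ near $D$, the matrix $W'$ is admissible as soon as its middle block is strictly upper triangular.

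This last condition consists of $m(m+1)/2$ holomorphic equations in the $n$ diagonal entries of $D'$, and they hold at $D'=D$. Since $m^2\le4\alpha$, their solution set has local dimension at least
\[
n-\frac{m(m+1)}2=2\alpha-\frac{m^2}{2}+\frac m2\ \ge\ \frac m2\ >\ 2 .
\]
The node vectors equivalent to $x$ form a family of dimension two. So there are node vectors $y$ with $\delta(R,y)\le\alpha$ that are not equivalent to $x$.
\end{proof}

\section{Conclusion}
For an invertible Vandermonde-like matrix, any two node vectors are tied by an algebraic curve whose bidegree is bounded by the two displacement ranks. Riemann surfaces supply matrices for which this bound is attained. For a generic matrix the nodes are unique up to an affine map from the size $2\alpha+2\sqrt\alpha+\mathcal O(1)$ on, even though the polynomial system is unknown. Three matters are left open: which reducible curves occur, the exact value of $n_0(\alpha)$, and how far the threshold drops when the competing system must also be quasiseparable.

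\end{document}
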